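# Certified Highest Density Prediction Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a highest density prediction set built from black-box location and scale fits can be given a finite-sample conditional coverage guarantee at no asymptotic cost in size. The regression and scale functions are arbitrary measurable functions, and coverage is required on every subpopulation of probability at least $\delta$. The side information is a lower bound on the noise scale and a sample from the error law, which one covariate value can supply. Neither can be dropped in general. Under regularity conditions on the error density, oracle size is attainable, for a suitable lower bound, if and only if the error law is not self-decomposable. Multi-modal laws therefore qualify, while normal, gamma and Student laws do not. When it is attainable, a polynomial-time method has relative excess size of order $(r+n^{-1/4})/\sqrt\delta$, where $r$ is the unknown error of the fits. This rate is minimax optimal, and it involves neither a dimension nor a smoothness index. The main tool is an inverse inequality for arbitrary location-scale mixtures, proved by stopping a random walk on the affine group.

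## 1 Introduction

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d., and suppose that a small prediction set is wanted for the unseen response $Y_{n+1}$. Following Sampson and Chan (2024), we use the model

$$Y=g(X)+\sigma(X)\epsilon, \tag{1}$$

where $\epsilon$ is independent of $X$ and has a nondegenerate law $F$. Here $X$ lies in any measurable space, and $g$ and $\sigma>0$ need only be measurable. If $U^*$ is the highest density set of $F$ with probability $1-\alpha$, the smallest set with conditional coverage $1-\alpha$ is the oracle set $C^*(x)=g(x)+\sigma(x)U^*$.

The KDE-HPD method of Sampson and Chan estimates $U^*$ from the standardized residuals of black-box fits $\hat g$ and $\hat\sigma$. They show that the estimated set approaches $C^*(x)$ if both fits are uniformly consistent. A user of a black box seldom knows whether that is so. We seek a set that is conditionally valid even when the fits are poor, and nearly as small as the oracle set when they happen to be good. Validity will mean that, with probability at least $1-\gamma$ over the data,

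$$\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\mid X_{n+1}\in S,\ \text{data}\}\ge1-\alpha\quad\text{for all measurable }S\text{ with }P_X(S)\ge\delta. \tag{2}$$

This is a training-conditional form of the criterion of Barber et al. (2021). Throughout, $\alpha,\delta\in(0,1)$ and $\gamma\in(0,1/4]$.

### 1.1 Motivation and Preview for Certified HPD

The fits are trained on separate data and treated as fixed. The standardized residual is

$$V=\frac{Y-\hat g(X)}{\hat\sigma(X)}=a(X)+b(X)\epsilon,\qquad a=\frac{g-\hat g}{\hat\sigma},\quad b=\frac{\sigma}{\hat\sigma}.$$

Its law is a location-scale mixture of $F$, and the mixing law records the errors of the fits. Suppose that $b\ge\kappa$ for a known $\kappa\in(0,1)$, which we call a *noise floor*. If the pooled residuals look like a sample from $F$, must the fits be good?

For normal errors the answer is no, even with $\kappa=0.99$. If $b=\kappa$ and $a(X)\sim N(0,1-\kappa^2)$, then $V$ is exactly standard normal, and an irregular function $a$ cannot be told apart from noise. The same happens whenever $F$ is *self-decomposable*, meaning that for every $c\in(0,1)$ there is an $A$ independent of $\epsilon$ with $\epsilon\overset d=A+c\epsilon$.

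A law with two separated modes behaves differently. Shrinking it moderately pulls the modes together, and a random shift cannot put both back in place. A poor fit has more freedom than this, since $a(X)$ and $b(X)$ may have any joint law. We prove that self-decomposability is nevertheless the only obstruction. For every other $F$ there is a threshold $\kappa^*(F)<1$ such that, for $\kappa>\kappa^*(F)$,

$$r^2:=\mathbb E\min\{1,\ a(X)^2+(b(X)-1)^2\}\ \le\ C\sup_z|\mathbb P(V\le z)-F(z)|. \tag{3}$$

Thus a one-dimensional goodness-of-fit distance bounds the error of both black boxes over the whole covariate space. Yamazato (1978) proved that every self-decomposable law is unimodal, so (3) applies to every multi-modal law.

Section 2 turns this idea into a method, Certified HPD. Section 3 gives its guarantees and matching lower bounds, Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

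### 1.2 Related Work

Distribution-free coverage at each covariate value forces infinite expected length (Vovk, 2012; Lei and Wasserman, 2014). Barber et al. (2021) showed that relaxing to all subpopulations of probability $\delta$ helps little: no distribution-free method does essentially better than marginal coverage at level $1-\alpha\delta$.

One way around this is to restrict the subpopulations to a class of bounded complexity (Barber et al., 2021; Gibbs et al., 2025). Another is to assume that the conditional law can be estimated. HPD-split (Izbicki et al., 2022) and KDE-HPD take this route, as do Gao et al. (2025) for unions of intervals. Dewolf et al. (2023) study the conditional validity of normalized residuals in location-scale models. Ohn (2026) obtains minimax rates for conformal highest density sets under Hölder smoothness, and these rates deteriorate with the covariate dimension. We keep all measurable subpopulations, and our coverage guarantee assumes neither global smoothness nor consistency.

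The exponent $1/4$ is familiar from honest confidence balls in Gaussian regression, where the variance must be known almost exactly (Li, 1989; Baraud, 2004). It also arises for finite mixtures (Chen, 1995). Bariletto et al. (2026) give inverse bounds for infinite mixtures whose components share one scale. In (3), location and scale are both mixed, with no bound on the number of components or on the locations.

Several tools are borrowed. Optimizing over the mixing laws that agree with a confidence band is the $F$-localization of Ignatiadis and Wager (2022), and Armstrong et al. (2022) similarly compute worst-case coverage under moment constraints. Stopping a random walk on a group while preserving a stationary law goes back to Furstenberg (1971). Lemma 2 is an affine version of an exit-time bound of Pruitt (1981). The first-passage step in Lemma 4 parallels a known argument for the self-decomposability of certain exponential integrals of Lévy processes (Bertoin et al., 2008). Hiding randomness in an irregular function of $X$ is a standard device for lower bounds of the kind in Barber et al. (2021).

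## 2 The Proposed Algorithm

Identify $\theta=(a,b)$, $b>0$, with the map $z\mapsto a+bz$, and identify a law on $\mathbb R$ with its distribution function. Write $\theta G$ for the image of a law $G$ under $\theta$. For a probability law $\mu$ on such maps, write $\mu G=\int\theta G\,d\mu(\theta)$. Let $\mathcal P_\kappa$ be the set of probability laws on $\{b\ge\kappa\}$, and define

$$u(\theta)=(a,b-1),\qquad \rho(\theta)=\min\{1,|u(\theta)|\},\qquad \|G-G'\|=\sup_z|G(z)-G'(z)|.$$

For a union $U$ of $k$ intervals, we will repeatedly use

$$\|\theta G-\theta G'\|=\|G-G'\|,\qquad \|\mu G-\mu G'\|\le\|G-G'\|,\qquad |G(U)-G'(U)|\le2k\|G-G'\|. \tag{4}$$

If $\mu_0$ is the law of $(a(X),b(X))$, then $V$ has law $H=\mu_0F$, and $r^2=\int\rho^2d\mu_0$.

The method uses the calibration residuals $V_1,\dots,V_n$ and a *reference sample* $W_1,\dots,W_m$ whose law is within a known distance $\xi\ge0$ of $F$. Let $\hat H$ and $\hat F$ be their respective empirical laws, and put

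$$\eta_j=\sqrt{\frac{\log(4/\gamma)}{2j}},\qquad \eta=\eta_n+\eta_m+\xi.$$

The mixing laws that the data cannot exclude are

$$\mathcal M=\{\mu\in\mathcal P_\kappa:\ \|\mu\hat F-\hat H\|\le\eta\}.$$

A subpopulation of probability at least $\delta$ has a mixing law $\pi$ with $\delta\pi\le\mu_0$. We therefore score a set $U$ by

$$\operatorname{worst}(U)=\inf\{\pi\hat F(U):\ \pi\text{ a probability law with }\delta\pi\le\mu\text{ for some }\mu\in\mathcal M\}.$$

> **Algorithm 1: Certified HPD**
>
> **Input:** $\alpha,\delta,\gamma,\kappa,\xi$, the fits $\hat g,\hat\sigma$, the calibration and reference samples, and a test point $x$.
>
> **Procedure:**
> 1. Compute $V_1,\dots,V_n$. If $\mathcal M$ is empty, output $\mathbb R$.
> 2. For each of the two samples and each $k\le j$ up to its size, find a shortest union of at most $k$ closed intervals containing at least $j$ of its points. These sets are the candidates.
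> 3. Say that a candidate $U$ with $k$ components *passes* if $\operatorname{worst}(U)\ge1-\alpha+5k\eta$.
> 4. Let $\hat U$ be a shortest passing candidate, or $\mathbb R$ if none passes.
>
> **Output:** $\hat C(x)=\hat g(x)+\hat\sigma(x)\hat U$.

The algorithm runs in polynomial time. Step 2 is the dynamic program of Gao et al. (2025). The constraint defining $\mathcal M$ needs to be checked only at the $V_i$ and at their left limits. Hence $\theta$ matters only through the signs of $a+bW_l-z$, where $z$ ranges over the two samples. These lines cut $\{b\ge\kappa\}$ into $O(m^2(m+n)^2)$ faces. Keeping one point from each face makes Steps 1 and 3 linear programs of polynomial size.

### 2.1 Reference Sample and Noise Floor Discussion

The reference sample may come from a separate experiment. It may also be taken from the calibration data, because the proofs require only that $\|\hat F-F\|\le\eta_m+\xi$ with probability at least $1-\gamma/2$.

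To do this, fix a point $x_0$ and normalize (1) by $g(x_0)=0$ and $\sigma(x_0)=1$, so that $F$ is the law of $Y$ at $x_0$. The fits are normalized in the same way, becoming $\hat g-\hat g(x_0)\hat\sigma/\hat\sigma(x_0)$ and $\hat\sigma/\hat\sigma(x_0)$.

- If $x_0$ is an atom of $P_X$ or a replicated design point, the responses there form a reference sample with $\xi=0$.
- If $x_0$ is in the support of $P_X$ and $x\mapsto P_{Y|x}$ has a known modulus of continuity $\omega$ at $x_0$ in the norm $\|\cdot\|$, the responses within distance $h$ form one with $\xi=\omega(h)$. Letting $h\to0$ slowly gives $\eta\to0$ in probability.

Regularity at a single point is therefore enough.

The noise floor limits only how far $\hat\sigma$ may overstate the noise. It leaves $\hat g$ unrestricted, and it allows $\hat\sigma$ to understate the noise by any factor. If $\sigma$ is bounded away from zero and $\hat\sigma$ is uniformly consistent, as Sampson and Chan assume, every floor $\kappa<1$ eventually holds.

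## 3 Theoretical Guarantees

We begin with coverage, which needs no regularity of $F$.

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d. from model (1).

**Assumption 2.** $\sigma(x)\ge\kappa\hat\sigma(x)$ for all $x$, where $\kappa\in(0,1)$.

**Assumption 3.** $W_1,\dots,W_m$ are i.i.d. from a law $F_0$ with $\|F_0-F\|\le\xi$. The test pair is independent of the calibration and reference data.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies (2) with probability at least $1-\gamma$. For arbitrary i.i.d. pairs, even if model (1), the floor and the bound $\xi$ all fail, its marginal coverage given the data is at least $1-\alpha$ with probability at least $1-\gamma$. If $\gamma\le n^{-1/2}$, both coverage bounds also hold after averaging over the data.*

The size of the set depends on the following threshold. Call $\mu$ *nontrivial* if it is not the point mass at the identity $(0,1)$, and let

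$$\kappa^*(F)=\sup\{\kappa\in(0,1):\ \mu F=F\text{ for some nontrivial }\mu\in\mathcal P_\kappa\},\qquad\sup\emptyset=0.$$

**Theorem 2.** *Let $F$ be any nondegenerate law on $\mathbb R$.*

*(a) If $\kappa^*(F)<\kappa<1$, there is a constant $C=C(F,\kappa)$ such that*

$$\int\rho^2\,d\mu\le C\,\|\mu F-F\|\qquad\text{for all }\mu\in\mathcal P_\kappa.$$

*If $\kappa<\kappa^*(F)$, there is no such constant.*

*(b) $\kappa^*(F)=1$ if and only if $F$ is self-decomposable. In particular, $\kappa^*(F)<1$ whenever $F$ is not unimodal.*

*(c) If $F$ has an atom, then $\kappa^*(F)=0$. If $F_j\to F$ weakly, then $\limsup_j\kappa^*(F_j)\le\kappa^*(F)$.*

**Remark.** No moments or smoothness are assumed. By (c), the threshold tends to zero as the components of a finite mixture become narrow relative to their spacing. A very crude floor then suffices.

Part (a) also bears on forecast evaluation. A uniform probability integral transform does not in general imply that a forecast is correct (Gneiting et al., 2007). For location-scale forecasts with the true continuous shape $F$ and a floor above $\kappa^*(F)$, it does.

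We compare $\hat C$ with the oracle through

$$\operatorname{size}(\hat C)=\int\frac{|\hat C(x)|}{|C^*(x)|}\,dP_X(x),$$

where $|\cdot|$ applied to a set is Lebesgue measure. The remaining assumptions concern only the error law.

**Assumption 4.** $F$ has a continuous density $f$. For some $\lambda>0$, the set $U^*=\{f>\lambda\}$ is a finite union of bounded intervals, $F(U^*)=1-\alpha$, and $|\{f=\lambda\}|=0$.

**Assumption 5.** $f$ is continuously differentiable, and $(1+|z|)f(z)$ and $(1+z^2)|f'(z)|$ are bounded.

**Assumption 6.** Write $f_b(z)=f(z/b)/b$. For some $K$ and all small $t>0$, $\int(f_{1+t}+f_{1-t}-2f)^2/f\le Kt^4$.

**Remark.** Finite normal mixtures satisfy all three assumptions. Assumption 6 is used only for a lower bound.

**Theorem 3.** *Suppose that Assumptions 1–5 hold and $\kappa>\kappa^*(F)$. Put*

$$R=\frac{r+\sqrt\eta}{\sqrt\delta},\qquad \hat r^2=\sup_{\mu\in\mathcal M}\int\rho^2d\mu.$$

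*There are $c_0,C>0$, depending only on $(F,\alpha,\kappa)$, with the following property. If $R\le c_0$, then with probability at least $1-\gamma$, Algorithm 1 satisfies (2) and*

$$\operatorname{size}(\hat C)\le1+CR,\qquad r\le\hat r\le C(r+\sqrt\eta).$$

**Remark.** The algorithm is not told $r$, $\kappa^*(F)$ or the number of modes. The statistic $\hat r$ is an upper confidence bound for the error of the black boxes, so their accuracy can be checked instead of assumed.

For the lower bounds, let $X$ be uniform on $[0,1]$, with $\hat g=0$ and $\hat\sigma=1$. A *procedure* is any jointly measurable, possibly randomized rule for constructing $\hat C$ from the $n$ pairs. It may know $F$ exactly and may refit the model. Call it *valid* if it satisfies (2) with probability at least $1-\gamma$ for every $g$ and every $\sigma\ge\kappa$.

**Theorem 4.** *Let $F$ satisfy Assumption 4, and let $\kappa\in(0,1)$.*

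*(a) Suppose that $F$ is self-decomposable. There is $c>0$, independent of $n$, such that every valid procedure has $\operatorname{size}(\hat C)\ge1+c$ with probability at least $1-\gamma$ when $g=0$ and $\sigma=1$, that is, when the fits are exactly right.*

*(b) Suppose that Assumption 6 holds and $\delta\le1/4$. There is $c=c(F,\kappa)>0$ such that, for every $n$, every $r_0\ge0$ and every valid procedure, some $(g,\sigma)$ with $\sigma\ge\kappa$ and $r\le r_0$ gives*

$$\operatorname{size}(\hat C)\ge1+c\min\Big\{1,\frac{r_0+n^{-1/4}}{\sqrt\delta}\Big\}$$

*with probability at least $1/2$.*

*(c) The conclusion of (a) holds without self-decomposability in each of two cases:*

- *validity is required for all $\sigma>0$, with no floor;*
- *$F$ has a nondegenerate normal convolution factor, there is no reference sample, and validity is required for every error law.*

**Remark.** Take $m\ge n$ and $\xi=0$. Under Assumptions 4 and 5, Theorems 2–4 give a dichotomy. There is a floor $\kappa<1$ under which a valid procedure attains oracle size as $n\to\infty$ and $r\to0$ if and only if $F$ is not self-decomposable.

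For fixed $\gamma$, the bounds of Theorems 3 and 4(b) agree in $n$, $r$ and $\delta$, with no logarithmic gap. In particular, with exact fits, oracle size is attainable precisely when $\delta\sqrt n\to\infty$.

## 4 Examples

A moment calculation gives an explicit threshold for many bimodal laws.

**Proposition 1.** *If $F$ is symmetric with finite kurtosis $\beta$, then $\kappa^*(F)\le\sqrt{(\beta-1)/2}$.*

*Proof.* Shifting and rescaling $F$ does not change the threshold, so let $\epsilon$ have mean 0 and variance 1. Suppose that $\epsilon\overset d=A+B\epsilon$ with $(A,B)$ independent of $\epsilon$. Then $\mathbb E(A^2+B^2)=1$ and $\mathbb E(A^4+6A^2B^2+\beta B^4)=\beta$. Expanding the squares gives

$$\mathbb E\big[(A^2+B^2-1)^2+(\beta-1)(B^2-1)^2+\{4B^2-2(\beta-1)\}A^2\big]=\beta-2\beta+\beta=0.$$

If $B^2>(\beta-1)/2$ almost surely, each of the three terms is nonnegative. This forces $A=0$ and $B=1$. ∎

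The bimodal scenario of Sampson and Chan has $F=\frac12N(-6,1)+\frac12N(6,1)$. Its kurtosis is $1515/1369$, so $\kappa^*(F)\le\sqrt{73}/37<1/4$. It is enough to know that $\hat\sigma$ never overstates the noise by more than a factor of four.

Take $\alpha=0.1$ and $\delta=0.05$ in this example. With consistent fits, the length of Certified HPD tends to the oracle value, about $6.58$. Marginal coverage at level $1-\alpha\delta$ needs length about $11.23$. By Theorem 2 of Barber et al. (2021), every distribution-free method meeting their criterion has expected length at least $1-\alpha$ times this value, or $10.1$, at every sample size.

The two unimodal scenarios of Sampson and Chan use normal and gamma errors. Both laws are self-decomposable, so Theorem 4(a) rules out oracle size for every floor $\kappa<1$.

## 5 Conclusion

Multi-modal errors are usually regarded as a difficulty for prediction sets. In the location-scale model they also carry information that normal errors lack. Given a floor and a reference sample, the pooled residuals certify the fits. Coverage on all subpopulations is then available at asymptotically oracle size and at the minimax rate.

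The method recognizes a good fit but does not repair a poor one. Its constants depend on $F$, its linear programs are large, and we have not studied its numerical performance.

## References

Armstrong, T., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.

Barber, R. F., Candès, E., Ramdas, A. and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.

Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Bertoin, J., Lindner, A. and Maller, R. (2008). On continuity properties of the law of integrals of Lévy processes. *Séminaire de Probabilités XLI*.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

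Dewolf, N., De Baets, B. and Waegeman, W. (2023). Conditional validity of heteroskedastic conformal regression. arXiv:2309.08313.

Furstenberg, H. (1971). Random walks and discrete subgroups of Lie groups. *Advances in Probability and Related Topics* 1.

Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.

Gibbs, I., Cherian, J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

Gneiting, T., Balabdaoui, F. and Raftery, A. (2007). Probabilistic forecasts, calibration and sharpness. *J. R. Stat. Soc. B* 69.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Izbicki, R., Shimizu, G. and Stern, R. (2022). CD-split and HPD-split: efficient conformal regions in high dimensions. *J. Mach. Learn. Res.* 23.

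Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Pruitt, W. (1981). The growth of random walks and Lévy processes. *Ann. Probab.* 9.

Sampson, M. and Chan, K.-S. (2024). Highest probability density conformal regions. arXiv:2406.08366.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.

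# Appendix

## A Proof of Theorem 1

The empirical law of $j$ i.i.d. draws from $G$ satisfies $\mathbb P(\|\hat G-G\|>t)\le2e^{-2jt^2}$ (Massart, 1990). Hence the event

$$\mathcal E=\{\|\hat H-H\|\le\eta_n,\ \ \|\hat F-F\|\le\eta_m+\xi\}$$

has probability at least $1-\gamma$. On $\mathcal E$, (4) gives $\|\mu_0\hat F-\hat H\|\le\eta$, so $\mu_0\in\mathcal M$.

Let $P_X(S)\ge\delta$, and let $\pi_S$ be the law of $(a(X),b(X))$ given $X\in S$. Then $\delta\pi_S\le\mu_0$, and the coverage on $S$ equals $\pi_SF(\hat U)$. If $\hat U=\mathbb R$, this is 1. If $\hat U$ is a passing candidate with $k$ components, then on $\mathcal E$,

$$\pi_SF(\hat U)\ge\pi_S\hat F(\hat U)-2k\eta\ge\operatorname{worst}(\hat U)-2k\eta\ge1-\alpha+\eta.$$

Without the model, let $H$ still denote the law of $V$. If $\hat U\neq\mathbb R$, choose any $\mu\in\mathcal M$ and take $\pi=\mu$. On the event $\|\hat H-H\|\le\eta_n$,

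$$H(\hat U)\ge\mu\hat F(\hat U)-4k\eta\ge1-\alpha+\eta.$$

Finally, let $\gamma\le n^{-1/2}$, so that $\gamma\le\eta_n\le\eta$. If $\eta>\alpha$, nothing passes and the output is $\mathbb R$. Otherwise, in both settings, the averaged coverage is at least $(1-\gamma)(1-\alpha+\eta)\ge1-\alpha$. ∎

## B Proof of Theorem 2

Let $\theta_j=(A_j,B_j)$ be i.i.d. with law $\mu$. Define $\Theta_j=\theta_1\circ\dots\circ\theta_j=(a_j,b_j)$, with $\Theta_0$ the identity. Writing $Z_j=u(\Theta_j)$, composition gives

$$b_{j+1}=b_jB_{j+1},\qquad Z_{j+1}=Z_j+b_j\,u(\theta_{j+1}). \tag{5}$$

**Lemma 1.** *Let $T$ be an almost surely finite stopping time, and let $\nu$ be the law of $\Theta_T$. Then $\|\nu F-F\|\le\|\mu F-F\|\,\mathbb ET$, with the convention $0\cdot\infty=0$.*

*Proof.* Fix $z$ and put $M_j=(\Theta_jF)(z)=F(\Theta_j^{-1}z)$. Then

$$\mathbb E(M_{j+1}\mid\theta_1,\dots,\theta_j)=(\mu F)(\Theta_j^{-1}z),$$

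which differs from $M_j$ by at most $\|\mu F-F\|$. Summing over $j<T\wedge N$ gives

$$|\mathbb EM_{T\wedge N}-F(z)|\le\|\mu F-F\|\,\mathbb E(T\wedge N).$$

Let $N\to\infty$ and use bounded convergence. ∎

**Lemma 2.** *Let $\mu$ be nontrivial, let $0<s\le1/4$, and let $T=\min\{j:|Z_j|\ge s\}$. Then $\mathbb ET\le8/\int\rho^2d\mu$.*

*Proof.* Write $u_j=u(\theta_j)$ and $\tilde u_j=u_j1\{|u_j|\le1\}$. Put

$$p=\mathbb P(|u_1|>1),\qquad w=\mathbb E\tilde u_1,\qquad v=\mathbb E|\tilde u_1|^2,$$

so that $p+v=\int\rho^2d\mu$. Let $T'=T\wedge N$ and $t=\mathbb ET'$. For $j<T$ we have $|Z_j|<1/4$ and $3/4<b_j<5/4$.

If $j<T$ and $|u_{j+1}|>1$, then (5) gives $|Z_{j+1}|\ge1/2$, so the walk stops. At most one such step occurs by time $T'$. Wald's identity gives $pt\le1$.

Let $\tilde Z_j=\sum_{i<j}b_i\tilde u_{i+1}$. It equals $Z_j$ for $j<T$, so $|\tilde Z_{T'}|\le1/4+5/4=3/2$. Since $\mathbb E\tilde Z_{T'}=w\,\mathbb E\sum_{j<T'}b_j$, we obtain $|w|t\le2$. Next,

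$$\frac94\ge\mathbb E|\tilde Z_{T'}|^2=\mathbb E\sum_{j<T'}\big(2b_jZ_j\cdot w+b_j^2v\big)\ge-\frac58|w|t+\frac9{16}vt.$$

Thus $vt\le56/9<7$, and $(p+v)t\le8$. Let $N\to\infty$. ∎

**Lemma 3.** *Let $\mathcal K$ be a closed subset of $\{b\ge b_0\}$, where $b_0>0$, and let $\nu_j$ be probability laws on $\mathcal K$. Suppose that $F_j\to F$ and $\nu_jF_j\to F$ weakly, with $F$ nondegenerate. Then $(\nu_j)$ is tight, and some probability law $\nu$ on $\mathcal K$ satisfies $\nu F=F$.*

*Proof.* Take independent $(A_j',B_j')\sim\nu_j$ and $\epsilon_j,\epsilon_j'\sim F_j$. The sequences $A_j'+B_j'\epsilon_j$ and $A_j'+B_j'\epsilon_j'$ are tight, and hence so is $B_j'(\epsilon_j-\epsilon_j')$. Nondegeneracy gives $h>0$ with $\liminf_j\mathbb P(|\epsilon_j-\epsilon_j'|>h)>0$. By independence,

$$\mathbb P(B_j'>M)\,\mathbb P(|\epsilon_j-\epsilon_j'|>h)\le\mathbb P\{|B_j'(\epsilon_j-\epsilon_j')|>Mh\}.$$

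So $B_j'$ is tight, and then $A_j'$ is tight too. Any subsequential limit $\nu$ is carried by $\mathcal K$, and the continuous mapping theorem gives $\nu F=F$. ∎

**Lemma 4.** *Suppose that $F$ is nondegenerate and $\mu F=F$ for a nontrivial $\mu\in\mathcal P_\kappa$. For every $c\in(0,1)$, some probability law $\nu$ on $\{\kappa c\le b\le c\}$ satisfies $\nu F=F$.*

*Proof.* Suppose first that $B_1=1$ almost surely. Then $A_1+\epsilon\overset d=\epsilon$, so the characteristic function of $A_1$ equals 1 near the origin. This gives $A_1=0$, contrary to nontriviality.

Hence $\log b_j$ is a random walk whose steps are not identically zero. The probability that it lies in any fixed bounded interval tends to zero. This is clear for constant steps. For nondegenerate steps, the Kolmogorov–Rogozin inequality bounds that probability by $O(j^{-1/2})$. Thus $\mathbb P(c<b_j\le M)\to0$ for every $M$.

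The law of each $\Theta_j$ fixes $F$, so $(b_j)$ is tight by Lemma 3. Therefore $\mathbb P(b_j>c)\to0$, and $T=\min\{j:b_j\le c\}$ is almost surely finite. By (5), $\kappa c\le b_T\le c$. Lemma 1 shows that the law of $\Theta_T$ fixes $F$. ∎

*Proof of (a).* Choose $s\in(0,1/4]$ with $(1-s)\kappa>\kappa^*(F)$, and put

$$\mathcal K=\{\theta:\ b\ge(1-s)\kappa,\ |u(\theta)|\ge s\},\qquad \Delta=\inf_{\nu(\mathcal K)=1}\|\nu F-F\|.$$

If $\Delta=0$, Lemma 3 gives a law on $\mathcal K$ that fixes $F$. That law is nontrivial, which contradicts the choice of $s$. So $\Delta>0$.

Let $\mu\in\mathcal P_\kappa$ be nontrivial, and take $T$ from Lemma 2. Since $b_T=b_{T-1}B_T\ge(1-s)\kappa$, we have $\Theta_T\in\mathcal K$. Lemmas 1 and 2 give

$$\Delta\le\|\mu F-F\|\,\mathbb ET\le\frac{8\,\|\mu F-F\|}{\int\rho^2d\mu}.$$

This is the inequality with $C=8/\Delta$, and it is obvious for trivial $\mu$. If $\kappa<\kappa^*(F)$, some nontrivial $\mu\in\mathcal P_\kappa$ has $\mu F=F$, so the inequality fails.

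*Proof of (b).* If $F$ is self-decomposable, the identities $\epsilon\overset d=A+c\epsilon$ give $\kappa^*(F)=1$.

Conversely, suppose that $\kappa^*(F)=1$, and fix $c\in(0,1)$. Lemma 4 gives laws $\nu_j$ on $\{(1-1/j)c\le b\le c\}$, $j\ge2$, that fix $F$. They are tight by Lemma 3. A subsequential limit is carried by $\{b=c\}$ and fixes $F$, so $F$ is self-decomposable. The last claim follows from Yamazato's theorem.

*Proof of (c).* Let $\mathcal A$ be the finite set of atoms of $F$ of largest mass. Suppose that $\mu F=F$. For $z\in\mathcal A$ we have $F\{z\}=\int F\{\theta^{-1}z\}\,d\mu$, so $\theta^{-1}z\in\mathcal A$ almost surely. A strictly increasing map of a finite set into itself fixes every point. Hence $\theta$ almost surely fixes a given $z_0\in\mathcal A$.

It follows that $\epsilon-z_0\overset d=B_1(\epsilon-z_0)$. Conditionally on $\epsilon\neq z_0$,

$$\log|\epsilon-z_0|\overset d=\log B_1+\log|\epsilon-z_0|.$$

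Characteristic functions give $B_1=1$, so $\mu$ is trivial and $\kappa^*(F)=0$.

Now let $F_j\to F$, and suppose that $\kappa^*(F_j)>\kappa>0$ along a subsequence. For any $c\in(0,1)$, Lemma 4 gives laws on $\{\kappa c\le b\le c\}$ that fix $F_j$. Lemma 3 then gives one that fixes $F$, so $\kappa^*(F)\ge\kappa c$. Let $c\uparrow1$. ∎

## C Proof of Theorem 3

Work on the event $\mathcal E$. There (2) holds and $\mu_0\in\mathcal M$, so $r\le\hat r$. Constants depend only on $(F,\alpha,\kappa)$. We take $c_0\le1/2$, so that $r\le R\le1/2$ and $\eta\le R$.

**Step 1: removing the average error of the fits.** By Assumption 5, the map $\theta\mapsto\theta F(z)=F((z-a)/b)$ has bounded first and second derivatives on $\{|u(\theta)|\le1/2\}$, uniformly in $z$. Outside this disc, $\|\theta F-F\|\le1\le4\rho(\theta)^2$. Let $D(z)$ be the gradient at the identity. Then, uniformly in $z$ and $\theta$,

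$$\theta F(z)=F(z)+D(z)\cdot u(\theta)1\{|u(\theta)|\le1/2\}+O(\rho(\theta)^2),\qquad\|\theta F-F\|\le C\rho(\theta). \tag{6}$$

Define $\theta_0=(a_0,b_0)$ by $u(\theta_0)=\int u\,1\{|u|\le1/2\}\,d\mu_0$, so that $|u(\theta_0)|\le r$. Integrating (6) against $\mu_0$ and comparing with (6) at $\theta_0$ gives

$$\|\mu_0F-\theta_0F\|\le Cr^2.$$

**Step 2: every law in $\mathcal M$ is concentrated near the identity.** Let $\mu\in\mathcal M$. By (4), $\|\mu F-\mu_0F\|\le2\eta$. Let $\mu'$ be the law of $\theta_0^{-1}\circ\theta$ when $\theta\sim\mu$. Then

$$\|\mu'F-F\|=\|\mu F-\theta_0F\|\le2\eta+Cr^2.$$

Under $\mu'$ the scale is at least $\kappa/(1+r)$. This is at least $\kappa'=\{\kappa+\kappa^*(F)\}/2$ if $c_0$ is small. Theorem 2(a), applied with $\kappa'$, gives $\int\rho^2d\mu'\le C(\eta+r^2)$.

Since $u(\theta)=u(\theta_0)+b_0\,u(\theta_0^{-1}\circ\theta)$, we have $\rho(\theta)\le r+2\rho(\theta_0^{-1}\circ\theta)$. Therefore $\hat r\le C(r+\sqrt\eta)$.

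**Step 3: a short candidate passes.** If $\delta\pi\le\mu\in\mathcal M$, the Cauchy–Schwarz inequality gives $\int\rho\,d\pi\le\hat r/\sqrt\delta\le CR$. By (4) and (6),

$$\|\pi\hat F-\hat F\|\le2\eta+\|\pi F-F\|\le C_1R.$$

Let $U^*$ have $k$ components and length $L$, and put $q=5k\eta+2kC_1R$. By (4), every candidate with at most $k$ components and $\hat F$-mass at least $1-\alpha+q$ passes.

At the right endpoint of $U^*$ the density equals $\lambda$, so it is at least $\lambda/2$ on a fixed neighbourhood of that point. Extend the closure of $U^*$ to the right by $2(q+2k\eta)/\lambda$. For small $c_0$, the extension stays in this neighbourhood. The resulting set $U'$ has at most $k$ components and satisfies

$$|U'|\le L+CR,\qquad \hat F(U')\ge F(U')-2k\eta\ge1-\alpha+q.$$

Thus some candidate from the reference sample passes and is no longer than $U'$. Consequently $|\hat U|\le L+CR$.

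**Step 4: relative size.** For $b\ge\kappa$ we have $1/b\le1+\rho(\theta)/\kappa$. Hence

$$\operatorname{size}(\hat C)=\frac{|\hat U|}{L}\,\mathbb E\frac1{b(X)}\le\Big(1+\frac{CR}{L}\Big)\Big(1+\frac r\kappa\Big)\le1+C'R.\qquad∎$$

## D Proof of Theorem 4

Let $L=|U^*|$, and define the statistic

$$\phi(z)=|\{x\in[0,1]:z\in\hat C(x)\}|.$$

By Fubini's theorem, $\int\phi\,dG=\int G(\hat C(x))\,dx$ for every law $G$. Let $\mathbb P_0$ denote the case $g=0$, $\sigma=1$ with error law $F$. In that case $\operatorname{size}(\hat C)=L^{-1}\int\phi(z)\,dz$.

We use one construction throughout. Let $(\theta,I)$ be a random pair with $I\in\{0,1\}$ and $\mathbb P(I=1)>\delta$. Let $\mu$ be the law of $\theta$, and $\mu_1$ its law given $I=1$. Split $[0,1]$ into $N$ equal cells and give each cell an independent copy of $(\theta,I)$. This defines step functions $\theta(x)=(g(x),\sigma(x))$ and $I(x)$. Generate the data from (1) with an error law $F'$, and write $\mathbb P_N$ for the joint law. Write $\mathbb Q$ for the law of the data when instead $Y_i\sim\mu F'$ independently of $X_i$.

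**Lemma 5.** *Fix $n$ and let $N\to\infty$.*

*(i) For a bounded $\Phi$ with measurable integrands below, under $\mathbb P_N$,*

$$\int\Phi(\hat C(x),\theta(x),I(x))\,dx=\int\mathbb E_{\theta,I}\Phi(\hat C(x),\theta,I)\,dx+o_P(1).$$

*(ii) Suppose that the procedure satisfies (2) with probability at least $1-\gamma$ for almost every realization of $(g,\sigma)$. Put $J=\min\{\int\phi\,d(\mu F'),\int\phi\,d(\mu_1F')\}$. Then $\liminf_N\mathbb P_N(J\ge1-\alpha-\zeta)\ge1-\gamma$ for every $\zeta>0$, and $\mathbb Q(J\ge1-\alpha)\ge1-\gamma$.*

*Proof.* Condition on the data, including any randomization. The pairs attached to cells that contain no $X_i$ remain i.i.d. with their original law. These cells contribute a term with mean zero and variance $O(1/N)$ to the difference in (i). The other cells contribute $O(n/N)$. This proves (i).

Apply (i) with $\Phi$ equal to $I$, to $(\theta F')(C)$, and to $I\cdot(\theta F')(C)$. The set $S=\{x:I(x)=1\}$ has measure at least $\delta$ with probability tending to one. The coverages on $[0,1]$ and on $S$ equal $\int\phi\,d(\mu F')+o_P(1)$ and $\int\phi\,d(\mu_1F')+o_P(1)$. This gives the first claim of (ii).

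When the $X_i$ fall in distinct cells, the responses are conditionally i.i.d. from $\mu F'$. So the law of the data is within $n^2/N$ of $\mathbb Q$ in total variation. Let $N\to\infty$, and then $\zeta\downarrow0$. ∎

*Proof of (a).* Write $\epsilon\overset d=A+\kappa\epsilon$, and take $\theta=(A,\kappa)$ and $F'=F$. Then $\mu F'=F$ and $\mathbb Q=\mathbb P_0$.

The variable $A$ is unbounded. Otherwise, iterating the identity would make $\epsilon$ bounded. But self-decomposable laws are infinitely divisible, and nondegenerate infinitely divisible laws have unbounded support (Sato, 1999, Sections 15 and 24).

Since $U^*$ is bounded, there is $M$ such that $(\theta F')(U^*)<1-\alpha$ whenever $|A|>M$. Set $I=1$ on that event, and otherwise set $I=1$ independently with probability $\delta$. Then $\mathbb P(I=1)>\delta$. The law $G=\mu_1F'$ is a mixture of $F$ and of the laws $\theta F'$ with $|A|>M$, with positive weight on the latter. Therefore

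$$G\le F/\delta,\qquad \zeta:=1-\alpha-G(U^*)>0. \tag{7}$$

By Lemma 5, with $\mathbb P_0$-probability at least $1-\gamma$,

$$\int\phi\,dF\ge1-\alpha,\qquad\int\phi\,dG\ge1-\alpha. \tag{8}$$

Assume (8) and, without loss of generality, $\int\phi\,dz<\infty$. Let $\psi=|\phi-1_{U^*}|$. By (7) and (8), $\int\psi f\ge\delta\int\psi\,dG\ge\delta\zeta$. Assumption 4 provides $w>0$ with $F\{|f-\lambda|\le wf\}\le\delta\zeta/2$. The first inequality in (8) then gives

$$\lambda\Big(\int\phi\,dz-L\Big)\ge\int(\phi-1_{U^*})(\lambda-f)=\int\psi\,|f-\lambda|\ge\frac{w\delta\zeta}2.$$

This proves (a) with $c=w\delta\zeta/(2\lambda L)$.

*Proof of (b).* Choose $0<t_0\le\min\{1-\kappa,1/2\}$ so that Assumption 6 holds for $t\le t_0$. Let $\theta$ equal $(0,1+t)$ and $(0,1-t)$ with probability $2\delta$ each, and the identity otherwise. Let $I$ indicate the first value, and take $F'=F$.

For every Borel set $C$ we have $F(C)-\lambda|C|\le F(U^*)-\lambda L$. Rescaling gives

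$$(\mu_1F)(C)\le1-\alpha+\lambda\Big(\frac{|C|\wedge M}{1+t}-L\Big),\qquad M=2(L+1/\lambda).$$

The truncation is allowed because the right side is at least 1 when $|C|\ge M$. Integrating over $x$, for every $\zeta\ge0$,

$$J\ge1-\alpha-\zeta\quad\Longrightarrow\quad\int(|\hat C(x)|\wedge M)\,dx\ge(1+t)(L-\zeta/\lambda). \tag{9}$$

First take $t=\min\{t_0,(32Kn\delta^2)^{-1/4}\}$. Assumption 6 gives $\chi^2(\mu F,F)\le4K\delta^2t^4\le1/(8n)$. The total variation distance between $\mathbb Q$ and $\mathbb P_0$ is thus at most $\frac12(e^{1/8}-1)^{1/2}<1/4$. Lemma 5 and (9) show that $\operatorname{size}(\hat C)\ge1+t$ with $\mathbb P_0$-probability at least $1/2$. In this case $r=0$.

Next, if $r_0>0$, take $t=\min\{t_0,r_0/(3\sqrt\delta)\}$ and work under $\mathbb P_N$. Then $r^2\to4\delta t^2<r_0^2$ in probability. Lemma 5(i), with $\Phi=(|C|\wedge M)/b$, gives

$$\operatorname{size}(\hat C)\ge\frac1L\Big(\int b^{-1}d\mu\Big)\int(|\hat C(x)|\wedge M)\,dx+o_P(1),$$

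and $\int b^{-1}d\mu\ge1$ by Jensen's inequality. By Lemma 5(ii) and (9), for large $N$ the event $\{r\le r_0,\ \operatorname{size}(\hat C)\ge1+t/2\}$ has probability at least $2/3$. Some realization $(g,\sigma)$ therefore has $r\le r_0$ and gives this event probability at least $2/3$. The larger of the two lower bounds proves (b).

*Proof of (c).* Suppose there is no floor. Take $F'=F$ and $\theta=(A,s)$, with $A\sim F$ and $s>0$. Set $I=1$ if $A\notin U^*$, and otherwise set $I=1$ independently with probability $\delta$. The law $G$ of $A$ given $I=1$ satisfies (7).

Both $F$ and $G$ have densities, so $\mu F\to F$ and $\mu_1F\to G$ in total variation as $s\downarrow0$. For fixed $n$, Lemma 5(ii) therefore passes to the limit and gives (8) with $\mathbb P_0$-probability at least $1-\gamma$. The rest of the proof of (a) applies.

In the second case, write $F=F'*N(0,s^2)$ with $s>0$ small enough that $F'$ is nondegenerate. Take $\theta=(A,1)$ with $A\sim N(0,s^2)$. Then $\mu F'=F$, the floor holds, and $A$ is unbounded. The procedure is valid for the error law $F'$, so the proof of (a) applies with this $F'$. ∎
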